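# The Price of a Trainable Scale: Sharp Sample Complexity of BinaryRelax for a Sparse Quantized Linear Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples BinaryRelax and BinaryConnect need to learn a linear neuron with $n$ quantized weights, at most $K$ of them nonzero, as $K/n\to0$. The quantization levels are fixed and include zero. The quantizer is the exact projection with a trainable scaling factor, the loss is noiseless least squares, and training starts in the span of the inputs. For the best inputs chosen independently of the teacher, $(4\kappa+o(1))\,n/\ln(n/K)$ samples are necessary and sufficient. Here $\kappa$ is an explicit function of the levels, equal to 1 for ternary weights. If the scale is instead frozen at its true value, $O(K\ln(n/K))$ samples suffice. For Gaussian inputs there is a sharp threshold at $\delta_{\mathcal Q}n$ samples, with $0.4<\delta_{\mathcal Q}<0.5$. Below it, with high probability, no quantized iterate predicts asymptotically better than the zero vector. The lower bounds hold for all learning rates and relaxation schedules. Finally, with exact gradients and at least two samples, both conclusions of the convergence theorem for BinaryRelax fail with high probability below the Gaussian threshold. Its approximate orthogonality condition therefore cannot be replaced by convexity and realizability.

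## 1. Introduction

A network with low-bit weights stores a short code for each weight and one floating-point scaling factor for a whole group of weights. The scaling factor takes almost no memory and is routinely fitted during training. We show that fitting it can be very expensive in data.

Training with quantized weights is the problem

$$\min_{x\in\mathbb R^n}\ f(x)=\frac1N\sum_{j=1}^N\ell_j(x)\quad\text{subject to}\quad x\in\mathcal Q:=\big\{sQ:\ s\ge0,\ Q\in\{\pm q_1,\dots,\pm q_m\}^n\big\}.\tag{1.1}$$

We consider fixed levels $0=q_1<q_2<\dots<q_m$ with $m\ge2$. They enter our first result through the constant

$$\kappa:=\sum_{l=1}^{m-1}\frac{q_{l+1}-q_l}{q_{l+1}+q_l}\ \ge 1.\tag{1.2}$$

Two cases are common.

- Ternary weights $\{0,\pm1\}$ have $\kappa=1$.
- Uniform levels $q_l=l-1$ have $\kappa=1+\frac13+\dots+\frac1{2m-3}$.

The BinaryRelax algorithm of Yin, Zhang, Lyu, Osher, Qi and Xin [20] maintains float weights $y^k$. With a mini-batch gradient $\nabla f_k$, it iterates

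$$y^{k+1}=y^k-\gamma_k\nabla f_k(x^k),\qquad 
x^{k+1}=\begin{cases}\dfrac{\lambda_k\,\mathrm{proj}_{\mathcal Q}(y^{k+1})+y^{k+1}}{\lambda_k+1}&\text{in Phase I,}\\[2mm] \mathrm{proj}_{\mathcal Q}(y^{k+1})&\text{in Phase II.}\end{cases}\tag{1.3}$$

Phase I lasts finitely many steps, and omitting it gives BinaryConnect [5]. The convergence theorem of [20] concerns Phase II and the numbers $\alpha_k$ defined by

$$\alpha_k\|x^{k+1}-x^k\|^2+\|y^k-x^k\|^2=\|y^k-x^{k+1}\|^2.\tag{1.4}$$

It assumes *approximate orthogonality*, $0<\underline\alpha\le\alpha_k\le\bar\alpha$. It also assumes a smooth loss bounded below, gradient noise at most $\sigma^2$, and small nonincreasing learning rates with $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. With $h=f+\chi_{\mathcal Q}$, its conclusions are

$$\lim_{k\to\infty}\mathbb E\|x^{k+1}-x^k\|^2=0,\qquad \liminf_{k\to\infty}\mathbb E\,\mathrm{dist}(\mathbf 0,\partial h(x^k))^2\le3\sigma^2\Big(\frac{4\bar\alpha}{\underline\alpha^2}+1\Big).\tag{1.5}$$

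The authors of [20] also draw two parallels with compressed sensing. The set $\mathcal Q$ is a union of subspaces, as is the set of sparse vectors, and (1.3) looks like the linearized Bregman iteration. It is natural to ask whether (1.3) can likewise recover a sparse vector in $\mathcal Q$ from few samples, whether relaxation helps it do so, and whether (1.5) then holds unconditionally.

Earlier work does not settle these questions. Li et al. [14] bound the error of BinaryConnect on a fixed grid. Bai et al. [1] and Dockhorn et al. [6] identify it with dual averaging. Oscillation is proved in [1] and by Long et al. [15], in settings where the unconstrained optimum is not quantized. The closest finite-sample result is that of Jeong et al. [11]. For a different model, with binary weights and activations, they prove upper bounds of $O(n^2)$ and $O(n^4)$ samples. For binary weights in a linear model, the corresponding convex program has the known Gaussian threshold $n/2$ [16]. Lower bounds for sparse targets are known for algorithms that predict from the span of the data or are rotation invariant [19, 8]. They do not apply to (1.3), because the quantizer has neither property.

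In this paper, we answer the three questions for noiseless least squares, with training started in the span of the inputs.

- For the best choice of inputs, the number of samples needed to learn every teacher in $\mathcal Q$ with at most $K$ nonzero weights is
$$(4\kappa+o(1))\,\frac{n}{\ln(n/K)}\qquad\text{as }K/n\to0.$$
A single nonzero ternary weight thus costs about $4n/\ln n$ samples, compared with $O(\ln n)$ when the scale is frozen at its true value.
- For Gaussian inputs the number is $(\delta_{\mathcal Q}+o(1))n$, where $\delta_{\mathcal Q}\in(0.4,0.5)$ is given by a variational formula. Phase I changes neither threshold.
- Below the Gaussian threshold, with $N\ge2$ and exact gradients, both statements in (1.5) are false with high probability.

The constant $\kappa$ also appears in a bound of Zadeh and Constantinides [22] on the largest angle between a vector and $\mathcal Q$. That bound rests on one vector with entries decaying like $i^{-1/2}$. Our upper bound needs a subspace of nearly minimal dimension that contains a vector with a comparable tail for every teacher. Constructing it is the main technical step.

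Section 2 reduces learning by (1.3) to a geometric condition. Section 3 treats two other quantizers for comparison. Section 4 states the main results, and section 5 discusses their scope. The proofs are collected in the appendix.

### Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_p$ for the $\ell_p$ norm, $\|x\|_0$ for the number of nonzero entries, and $t_+=\max\{t,0\}$. The function $\chi_{\mathcal Q}$ is $0$ on $\mathcal Q$ and $\infty$ elsewhere, and $\partial$ is the limiting subdifferential. A *projection* of $y$ is any nearest point of $\mathcal Q$, and ties in (1.3) may be broken arbitrarily. We set

$$\mathcal Q_K:=\{x\in\mathcal Q:\ 1\le\|x\|_0\le K\}.$$

## 2. BinaryRelax on Finitely Many Samples

Rescaling the levels does not change $\mathcal Q$, so we take $q_2=1$. A nonzero $x\in\{\pm q_1,\dots,\pm q_m\}^n$ is said to have *unit scale*. It satisfies

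$$\|x\|_0\le\|x\|_1\le\|x\|^2\le q_m^2\|x\|_0 .$$

### 2.1. Quantization

Define the norm

$$\|y\|_{\mathcal Q}:=\max\{\langle u,y\rangle:\ u\in\mathcal Q,\ \|u\|=1\}\le\|y\|.$$

Since $\mathcal Q$ is a finite union of lines through the origin, every projection $x$ of $y$ satisfies

$$\|x\|=\|y\|_{\mathcal Q},\qquad\langle x,y\rangle=\|x\|^2,\qquad \|y\|_{\mathcal Q}^2=\max_{z\in\mathcal Q}\ 2\langle z,y\rangle-\|z\|^2,\tag{2.1}$$

and $x$ attains the maximum. Put $\Delta_l=q_{l+1}-q_l$ and $t_l=(q_l+q_{l+1})/2$, so that $\sum_l\Delta_l/t_l=2\kappa$.

**Proposition 2.1.** *For every $y\in\mathbb R^n$,*

$$\|y\|_{\mathcal Q}^2=\sup_{s\ge0}\ 2s\sum_{l=1}^{m-1}\Delta_l\sum_{i=1}^n(|y_i|-st_l)_+ .\tag{2.2}$$

In particular, reducing the magnitude of an entry cannot increase $\|y\|_{\mathcal Q}$.

### 2.2. Reachable weights

Let $a_1,\dots,a_N\in\mathbb R^n$ be the inputs, and let $A$ be the matrix with these rows. A *teacher* is a nonzero $x^*\in\mathcal Q$. Its least squares loss is

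$$f(x)=\frac1{2N}\sum_{j=1}^N\langle a_j,x-x^*\rangle^2.\tag{2.3}$$

**Definition 2.2.** A vector $x\in\mathcal Q$ is *reachable* from a subspace $V$ if it is a projection of some $y\in V$. It is *strictly reachable* if it is the unique projection of some $y\in V$.

Both properties are unchanged when $x$ is multiplied by a positive number. The first is necessary for learning, whatever the loss.

**Proposition 2.3.** *Suppose each $\ell_j(x)$ is a differentiable function of $\langle a_j,x\rangle$, and let $V$ contain $y^0,a_1,\dots,a_N$. For all learning rates, relaxation parameters and mini-batches, the vectors $\mathrm{proj}_{\mathcal Q}(y^k)$ and all their limit points are reachable from $V$.*

The second is sufficient for least squares.

**Proposition 2.4.** *Let $f$ be given by (2.3), let $y^0\in V=\mathrm{span}\{a_1,\dots,a_N\}$, and suppose $x^*$ is strictly reachable from $V$. Use full gradients or independent uniformly sampled mini-batches. There is $\bar\gamma>0$ such that, after any Phase I, Phase II with $\gamma_k\le\bar\gamma$ satisfies*

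$$\sum_k\gamma_k\,\mathbb E\|x^k-x^*\|^2<\infty.$$

*In particular, $x^k\to x^*$ almost surely for any constant learning rate in $(0,\bar\gamma]$.*

The proof uses an inequality of the type (1.4) at a single point of $V$, where it holds automatically. Nothing is assumed along the trajectory.

**Remark 2.5.** Momentum, weight decay on the float weights, and pre-training by SGD on the same inputs all keep the float weights in $V$. A nonzero starting point chosen independently of the teacher counts as one more input. The argument for Proposition 2.3 also applies to a neuron with its own scaling factor in the fully connected first layer of a deep network, since its gradient is a combination of the inputs.

### 2.3. Connection to linearized Bregman

Write $y^k=A^\top v^k$. With full gradients of (2.3), Phase II becomes

$$v^{k+1}=v^k-\frac{\gamma_k}{N}A(x^k-x^*).\tag{2.4}$$

By (2.1), $A(x^k-x^*)$ is a subgradient at $v^k$ of the convex function

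$$\Phi(v)=\tfrac12\|A^\top v\|_{\mathcal Q}^2-\langle x^*,A^\top v\rangle .\tag{2.5}$$

So Phase II is a dual method for minimizing the dual norm of $\|\cdot\|_{\mathcal Q}$ subject to $Ax=Ax^*$. This viewpoint comes from [21] for linearized Bregman and from [1, 6] for BinaryConnect.

The norm being minimized is the atomic norm [3] generated by the unit vectors of $\mathcal Q$. Traonmilin and Gribonval [18] observed for other unions of subspaces that such a norm can be a poor regularizer. For ternary weights it is the sorted $\ell_1$ norm with weights $\sqrt i-\sqrt{i-1}$, which appears in [17].

## 3. Two Baselines

The constraint $y^k\in V$ is not by itself an obstacle to sparse recovery. This follows from a classical width estimate, which we use again later.

**Lemma 3.1 (Kashin [12]; Garnaev and Gluskin [7]).** *There is an absolute constant $C_0$ such that, for $1\le d\le n$, some subspace $U\subset\mathbb R^n$ of dimension at most $d$ satisfies*

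$$\min_{u\in U}\|z-u\|_\infty\le C_0\sqrt{\frac{\ln(en/d)}{d}}\ \|z\|\qquad\text{for all }z\in\mathbb R^n .$$

**Proposition 3.2 (Frozen scale).** *Replace $\mathcal Q$ in (1.3) by $\{\pm q_1,\dots,\pm q_m\}^n$. There are $O(K\ln(en/K))$ inputs for which the conclusion of Proposition 2.4 holds for every unit-scale teacher in $\mathcal Q_K$.*

The ternary experiments of [20] use the heuristic of [13] (TWN) in place of the exact projection. It sets the $i$-th weight to zero when $|y_i|<0.7\|y\|_1/n$. This rule lies at the other extreme.

**Proposition 3.3 (Heuristic threshold).** *Suppose that for every $i$ the TWN rule maps some $y\in V$ to a vector with support $\{i\}$. Then $\dim V\ge n-5$.*

Table 1 compares these baselines with the results of the next section.

| Quantizer | Inputs | Samples |
|---|---|---|
| Rounding at the true scale | best possible | $O(K\ln(n/K))$ |
| Exact projection onto $\mathcal Q$ | best possible | $(4\kappa+o(1))\,n/\ln(n/K)$ |
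| Exact projection onto $\mathcal Q$ | Gaussian | $(\delta_{\mathcal Q}+o(1))\,n$ |
| TWN rule (ternary) | any | at least $n-5$ |

*Table 1. Samples needed to learn all teachers with at most $K$ nonzero weights from $y^0=\mathbf 0$, as $K/n\to0$.*

## 4. Sample Complexity Analysis

By section 2, it remains to decide which teachers are reachable from a subspace of given dimension. Constants in this section may depend on the levels and on $\varepsilon$, but not on $n$, $K$ or the teacher.

### 4.1. Preliminaries

The constant $\kappa$ enters through two complementary estimates.

**Lemma 4.1.**

*(i) If $\|y\|_\infty\le1$ and $0<\theta\le1$, then*

$$\|y\|\le\theta\sqrt n+\|y\|_{\mathcal Q}\sqrt{\frac{\ln(2q_m/\theta)}{2\kappa}}.$$

*(ii) If $\sum_i(|w_i|-\theta)_+\le B/\theta$ for all $\theta>0$, then $\|w\|_{\mathcal Q}^2\le4\kappa B$.*

Rounding at a frozen scale ignores every perturbation with small entries. With a trainable scale, many small entries together can pull the projection to a smaller scale. The next lemma gives a condition that prevents this.

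**Lemma 4.2 (Stable quantization).** *For every $\varepsilon\in(0,1)$ there is $\eta>0$ with the following property. If $x^*$ has unit scale and*

$$\|w\|_\infty\le\eta,\qquad\|w\|_{\mathcal Q}\le(1-\varepsilon)\|x^*\|,$$

*then the projection of $x^*+w$ is unique and is a positive multiple of $x^*$.*

**Lemma 4.3 (Multiscale inputs).** *For every $\varepsilon>0$ there is $\Lambda_0$ with the following property. If $\Lambda_0\le\Lambda\le\ln n$, there is a subspace of dimension at most $(4\kappa+\varepsilon)n/\Lambda$ from which every teacher with*

$$\Lambda\le\ln\big(n/\|x^*\|_0\big)\le\Lambda^2$$

*is strictly reachable.*

Most of the spanning vectors are indicators of random groups of coordinates, as in hashing sketches [4]. Our group sizes run through an arithmetic progression. This spreads the error evenly over many orders of magnitude, so that no single scale of the quantizer captures much of it. A small remainder is removed by Lemma 3.1, in the spirit of the certificate corrections of [2].

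For Gaussian inputs we use the Gaussian width method of [9, 3]. Related asymptotics for sorted $\ell_1$ norms appear in [10]. Let $g\sim\mathcal N(\mathbf 0,I_n)$ and $\omega(T)=\mathbb E\max_{y\in T}\langle g,y\rangle$.

**Lemma 4.4 (Gordon [9]; see [3, §3]).** *Let $T$ be a nonempty closed subset of the unit sphere with $\omega(T)\le\sqrt{p-1}$. A uniformly random subspace of codimension $p$ meets $T$ with probability at most $\exp\big(-\frac12(\sqrt{p-1}-\omega(T))^2\big)$.*

For $Y\in L^2(0,1)$, define $\|Y\|_{\mathcal Q}$ by (2.2), with an integral in place of the sum over $i$. Let $G$ be the quantile function of the standard normal law, and set

$$\delta_{\mathcal Q}:=\inf_{Y\in L^2(0,1)}\ \|G-Y\|_{L^2}^2+\|Y\|_{\mathcal Q}^2,\qquad \mathcal M(g):=\min_{w\in\mathbb R^n}\ \|g-w\|^2+\|w\|_{\mathcal Q}^2.\tag{4.1}$$

**Lemma 4.5.** *We have $\mathbb E\mathcal M(g)/n\to\delta_{\mathcal Q}$. With $\rho=\|G\|_{\mathcal Q}^2$,*

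$$0.4<\frac\rho2\le\delta_{\mathcal Q}\le\frac{\rho}{1+\rho}<0.5 .$$

*The ternary levels minimize $\delta_{\mathcal Q}$.*

### 4.2. Main results

The first theorem allows arbitrary inputs.

**Theorem 4.6.** *For every $\varepsilon>0$ there is $c>0$ such that the following hold whenever $1\le K\le cn$.*

*(i) Let $x^*$ be a teacher with $\|x^*\|_0=K$. If a fraction $p$ of the signed permutations of $x^*$ are reachable from a subspace $V$, then*

$$\dim V\ge(4\kappa-\varepsilon)\,\frac{p\,n}{\ln(n/K)}.$$

*(ii) There is a subspace of dimension at most $(4\kappa+\varepsilon)\,n/\ln(n/K)$ from which every teacher in $\mathcal Q_K$ is strictly reachable.*

Let $N^*(n,K)$ be the least size of an input set on which (1.3), started at $y^0=\mathbf 0$ with the loss (2.3) and suitable parameters, converges to every teacher in $\mathcal Q_K$. Propositions 2.3 and 2.4 turn the theorem into

$$N^*(n,K)=(4\kappa+o(1))\,\frac{n}{\ln(n/K)}\qquad\text{as }K/n\to0.$$

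The lower bound holds even if $\gamma_k$ and $\lambda_k$ are tuned to the teacher. The upper bound holds with any Phase I, or with none.

For Gaussian inputs, $\|x-x^*\|^2$ is the mean squared prediction error of $x$.

**Theorem 4.7.** *Let $V$ be the span of $N$ independent $\mathcal N(\mathbf 0,I_n)$ inputs. For every $\varepsilon\in(0,0.4)$ there are $c,C>0$ such that the following hold for all large $n$.*

*(i) Let $N\le(\delta_{\mathcal Q}-\varepsilon)n$, and fix any teacher $x^*$, sparse or not. With probability at least $1-e^{-cn}$, every $x$ reachable from $V$ satisfies*

$$\|x-x^*\|^2\ge\max\Big\{c,\ 1-\frac{C\|x^*\|_0}{n}\Big\}\,\|x^*\|^2 .$$

*(ii) Let $N\ge(\delta_{\mathcal Q}+\varepsilon)n$. With probability at least $1-e^{-cn}$, every teacher in $\mathcal Q_{cn}$ is strictly reachable from $V$.*

For a teacher with $o(n)$ nonzero weights, the best relative error attainable by BinaryRelax thus jumps from $1-o(1)$ to $0$ at the threshold. By comparison, the minimum-norm float solution has expected relative error $1-N/n$ for $N\le n$.

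The last theorem returns to the conclusions (1.5).

**Theorem 4.8.** *In the setting of Theorem 4.7(i), let $N\ge2$ and let $f$ be given by (2.3). With probability at least $1-e^{-cn}$, the teacher is the only zero of $f$ in $\mathcal Q$, and every run of (1.3) with $y^0\in V$, full gradients, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$ satisfies*

$$\limsup_{k\to\infty}\|x^{k+1}-x^k\|>0,\qquad\liminf_{k\to\infty}\mathrm{dist}(\mathbf 0,\partial h(x^k))>0,\qquad\liminf_{k\to\infty}\alpha_k=0 .$$

Here $\sigma=0$, so both statements in (1.5) fail. This is consistent with [20], because approximate orthogonality fails as well.

## 5. Concluding Remarks

We found the asymptotically exact number of samples with which BinaryRelax learns a sparse quantized linear neuron, both for optimal inputs and for Gaussian inputs. The number is nearly linear in the dimension, however sparse the teacher is. The cause is the least squares choice of the scale, since freezing the scale at its true value restores the compressed sensing rate. Relaxation lowers neither threshold, and among levels containing zero the ternary ones give the smallest constants.

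The lower bounds rely on the float weights staying in the span of the inputs and the starting point. They do not cover Adam, clipping, weight decay evaluated at $x^k$, or inputs chosen after seeing labels. The $o(1)$ terms in Theorem 4.6 decay slowly, so that formula should not be read as a numerical prediction at moderate sparsity. For dense teachers, Theorem 4.7 gives a lower bound but does not locate the threshold.

## Appendix: Technical proofs

**Proof of Proposition 2.1.** At a fixed scale $s$, the maximum in (2.1) separates over coordinates. Coordinate $i$ contributes $\max_l(2sq_l|y_i|-s^2q_l^2)$. The term with $l=1$ is zero, and passing from $l$ to $l+1$ adds $2s\Delta_l(|y_i|-st_l)$. Since $t_l$ increases, the positive increments come first. The maximum is therefore their sum. ∎

**Proof of Proposition 2.3.** Every gradient is a combination of the inputs, so $y^k\in V$. Suppose $\mathrm{proj}_{\mathcal Q}(y^k)\to x$ along a subsequence. By (2.1), $\|y^k\|_{\mathcal Q}$ is bounded along it, so a further subsequence converges to some $y\in V$. By continuity, $\|y-x\|=\mathrm{dist}(y,\mathcal Q)$. ∎

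**Proof of Proposition 2.4.** Let $x^*$ be the unique projection of $y^*=A^\top v^*$. For $x\in\mathcal Q\setminus\{x^*\}$, consider the ratio

$$\frac{\|y^*-x\|^2-\|y^*-x^*\|^2}{\|x-x^*\|^2}.$$

It equals 1 on the line through $x^*$. On every other line of $\mathcal Q$ it is continuous and positive, and it tends to 1 at infinity. Hence it is at least some $\alpha>0$. Combining this with $\|y^k-x^*\|^2\ge\|y^k-x^k\|^2$ gives, in Phase II,

$$2\langle y^k-y^*,x^k-x^*\rangle\ge\alpha\|x^k-x^*\|^2 .$$

We have $\nabla f_k(x)=A^\top B_kA(x-x^*)$, where $B_k$ is diagonal with entries in $[0,1]$ and has conditional mean $I/N$. Thus $y^k=A^\top v^k$ with $v^{k+1}=v^k-\gamma_kB_kA(x^k-x^*)$. Expanding the square gives

$$\mathbb E\|v^{k+1}-v^*\|^2\le\mathbb E\|v^k-v^*\|^2-\gamma_k\Big(\frac\alpha N-\gamma_k\|A\|^2\Big)\mathbb E\|x^k-x^*\|^2 .$$

The expectations are finite at the end of Phase I, which has finitely many steps. Take $\bar\gamma=\alpha/(2N\|A\|^2)$ and sum over $k$. ∎

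**Proof of Proposition 3.2.** Let $d=\lceil C_1K\ln(en/K)\rceil$, where $C_1$ is large in terms of the levels. If $d\ge n$, use a basis of $\mathbb R^n$. Otherwise use a basis of the subspace $U$ of Lemma 3.1. Since $\|x^*\|\le q_m\sqrt K$, some $y^*\in U$ has $\|y^*-x^*\|_\infty<\frac12\min_l\Delta_l$. Then $x^*$ is the unique rounding of $y^*$. The preceding proof applies, with $\alpha>0$ because the constraint set is finite. ∎

**Proof of Proposition 3.3.** Normalize the vector $y$ associated with $i$ so that $y_i=1$. Its other entries are smaller than $0.7\|y\|_1/n$ in magnitude. Hence $\|y\|_1\le1+0.7\|y\|_1$, and those entries are smaller than $7/(3n)$. The $i$-th standard basis vector therefore has squared distance at most $49/(9n)$ from $V$. Summing over $i$ gives $n-\dim V\le49/9<6$. ∎

**Proof of Lemma 4.1.** (i) By (2.2), for every $s>0$,

$$\frac{\|y\|_{\mathcal Q}^2}{s}\ge2\sum_l\Delta_l\sum_i(|y_i|-st_l)_+ .$$

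Integrate over $s\in[\theta/q_m,2]$. Since $2t_l\ge1\ge|y_i|$ and $t_l\le q_m$,

$$\|y\|_{\mathcal Q}^2\ln\frac{2q_m}\theta\ \ge\ \sum_l\frac{\Delta_l}{t_l}\sum_i\Big(|y_i|-\frac{\theta t_l}{q_m}\Big)_+^2\ \ge\ 2\kappa\sum_i(|y_i|-\theta)_+^2 .$$

Now use $|y_i|\le\theta+(|y_i|-\theta)_+$ and the triangle inequality.

(ii) For $s>0$, the expression in (2.2) is at most $2s\sum_l\Delta_lB/(st_l)=4\kappa B$. ∎

**Proof of Lemma 4.2.** Let $F=\{\pm q_aq_b/q_c:\ 1\le a,b\le m,\ 2\le c\le m\}$, and let $\nu$ be the least distance between two points of this finite set. Choose

$$0<\eta<\min\{\varepsilon/(8q_m),\ \nu/(12q_m)\}.$$

Put $y=x^*+w$, let $S$ be the support of $x^*$, and let $x=sQ$ be any projection of $y$.

We first show that $s$ is not small. Since $\|x^*\|_1\le\|x^*\|^2$, we have $\langle y,x^*\rangle\ge(1-\eta)\|x^*\|^2$. By (2.1),

$$(1-\eta)^2\|x^*\|^2\le\|y\|_{\mathcal Q}^2=2\langle x,x^*\rangle+\big(2\langle x,w\rangle-\|x\|^2\big)\le\big(2sq_m+(1-\varepsilon)^2\big)\|x^*\|^2 .$$

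So $2sq_m\ge\varepsilon-2\eta\ge\varepsilon/2$, which gives $s>2\eta$. Each $x_i$ is a nearest point to $y_i$ in $s\{\pm q_1,\dots,\pm q_m\}$. Hence $x$ vanishes outside $S$.

Now $\|x-y\|\le\|x^*-y\|$ gives $\sum_{i\in S}(x_i-y_i)^2\le|S|\eta^2$. Thus some $i\in S$ has $|x_i-x_i^*|\le2\eta$. Put $\beta=x_i/x_i^*$, so that $|\beta-1|\le2\eta$ and $\beta\ge1/2$. Both $x^*$ and $x/\beta=(x_i^*/Q_i)Q$ have entries in $F$. For every $j$,

$$|y_j-\beta x_j^*|\le3q_m\eta<\beta\nu/2 .$$

So $\beta x^*$ is the unique nearest point to $y$ in $\beta F^n$. This set contains $x$, and $\|y-x\|\le\|y-\beta x^*\|$ because $\beta x^*\in\mathcal Q$. Therefore $x=\beta x^*$. All projections lie on one line, so the projection is unique. ∎

**Proof of Lemma 4.3.** Fix $0<\epsilon\le1/12$, to be chosen in terms of $\varepsilon$. All estimates below hold for sufficiently large $\Lambda$.

*Step 1: the subspace.* Let $r$ range over the integers in $[\Lambda^{10},\,e^{\Lambda/2}/\Lambda^2]$, and set

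$$H=\sum_r\frac1r=\Big(\frac12+o(1)\Big)\Lambda,\qquad c_r=\frac1{rH},\qquad D=\frac{(1-7\epsilon)H^2}{2\kappa},\qquad n_r=\Big\lceil\frac n{Dr}\Big\rceil .$$

Then $\sum_rc_r=1$, $c_r\le\Lambda^{-10}$ and $D\le\Lambda^2$. For each $r$, assign each coordinate $j$ to a uniformly random group $\pi_r(j)\in\{1,\dots,n_r\}$. All assignments are independent.

Let $V$ be spanned by the indicator vectors of all groups, together with the subspace $U$ of Lemma 3.1 for $d=\lceil n/\Lambda^2\rceil$. Since $n\ge e^\Lambda$,

$$\dim V\le\frac{nH}D+\frac{e^{\Lambda/2}}{\Lambda^2}+\Big\lceil\frac n{\Lambda^2}\Big\rceil=\Big(\frac{4\kappa}{1-7\epsilon}+o(1)\Big)\frac n\Lambda .$$

For small $\epsilon$, this is at most $(4\kappa+\varepsilon)n/\Lambda$.

*Step 2: a candidate for each teacher.* Fix a unit-scale teacher $x$ whose support $S$ has size $K\in[ne^{-\Lambda^2},ne^{-\Lambda}]$. Then

$$\mu:=\sum_r\frac K{n_r}\le\frac{KD}n\sum_rr\le\Lambda^{-2}.$$

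Let $\xi_{rj}=x_i$, where $i$ is the smallest element of $S$ with $\pi_r(i)=\pi_r(j)$. Let $\xi_{rj}=0$ if there is no such element. For each $r$, the vector $(\xi_{rj})_j$ is constant on groups. Hence

$$y_j:=\sum_rc_r\xi_{rj}$$

defines a vector $y\in V$ with $\|y\|_\infty\le q_m$.

Put $\theta_0=\Lambda^{-4}$. Let $w_j=0$ for $j\in S$, and let $w_j$ be $y_j$ clipped to $[-\theta_0,\theta_0]$ for $j\notin S$. Write

$$y=x+w+z .$$

We show that $z$ is small and that $\|w\|_{\mathcal Q}\le(1-2\epsilon)\|x\|$, outside three events of probability at most $e^{-K\Lambda^3}$ each.

*Step 3: the remainder on $S$.* Let $Z$ count the pairs $(i,r)$ for which $i\in S$ shares its $r$-th group with a smaller element of $S$. Reveal the assignments in increasing order of $i$. Each pair is counted with conditional probability at most $K/n_r$, so

$$\mathbb Ee^Z\le e^{(e-1)K\mu}\le e^K.$$

By Markov's inequality, $Z\le2K\Lambda^3$ except with probability $e^{-K\Lambda^3}$. For every pair that is not counted, $\xi_{ri}=x_i$. Therefore

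$$\sum_{i\in S}|z_i|\le2q_m\Lambda^{-10}Z\le4q_mK\Lambda^{-7}.\tag{A.1}$$

*Step 4: the remainder outside $S$.* In this step and the next, condition on the assignments of the elements of $S$. The variables $\xi_{rj}$ with $j\notin S$ are then independent, and $\mathbb P(\xi_{rj}\ne0)\le K/n_r$.

Let $X_j=\sum_rc_r|\xi_{rj}|\ge|y_j|$ and $\beta=\Lambda^{10}/q_m$. Since $\beta c_r|\xi_{rj}|\le1$, we have $\mathbb Ee^{\beta X_j}\le e^{(e-1)\mu}\le2$. Consequently

$$\mathbb Ee^{\beta|z_j|}\le\mathbb Ee^{\beta(X_j-\theta_0)_+}\le1+2e^{-\Lambda^6/q_m}\le1+\frac Kn .$$

By independence, $\mathbb E\exp(\beta\sum_{j\notin S}|z_j|)\le e^K$. Except with probability $e^{-K\Lambda^3}$,

$$\sum_{j\notin S}|z_j|\le\frac{2K\Lambda^3}\beta=2q_mK\Lambda^{-7}.\tag{A.2}$$

*Step 5: the norm of $w$.* Fix $j\notin S$. For $t>0$, let $\psi(t)=\sum_r\mathbb E(c_r|\xi_{rj}|-t)_+$. Using $1/n_r\le Dr/n$ and $\sum_{r\ge1}(a-tr)_+\le a^2/(2t)$, we get

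$$\psi(t)\le\sum_{i\in S}\sum_r\frac{Dr}n\Big(\frac{|x_i|}{rH}-t\Big)_+\le\frac{D\|x\|^2}{2nH^2t}=\frac{(1-7\epsilon)\|x\|^2}{4\kappa nt}.$$

Let $J$ be the number of indices $r$ with $\xi_{rj}\ne0$, and let $J_r$ be the same count with the index $r$ left out. Dividing $\theta$ equally among the nonzero terms of $X_j$ gives

$$(X_j-\theta)_+\le\sum_r\Big(c_r|\xi_{rj}|-\frac\theta{1+J_r}\Big)_+ .$$

Here $J_r$ is independent of $\xi_{rj}$ and stochastically smaller than $J$. Replacing it by an independent copy of $J$ can only increase the expectation. Since $\mathbb EJ\le\mu\le\epsilon$,

$$\mathbb E(X_j-\theta)_+\le\mathbb E\,\psi\Big(\frac\theta{1+J}\Big)\le\frac{B}{n\theta},\qquad B:=\frac{(1-6\epsilon)\|x\|^2}{4\kappa}\ge\frac K{8\kappa}.$$

Thus $T(\theta)=\sum_j(|w_j|-\theta)_+$ is a sum of independent variables in $[0,1]$, with mean at most $B/\theta$. The Chernoff bound gives

$$\mathbb P\big(T(\theta)>(1+\epsilon)B/\theta\big)\le e^{-\epsilon^2B/(3\theta)}.$$

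Apply this at $\theta_p=\theta_0(1+\epsilon)^{-p}$ for $p=0,1,2,\dots$. The total failure probability is at most

$$\sum_{p\ge0}\exp\Big(-\frac{\epsilon^2K\Lambda^4(1+p\epsilon)}{24\kappa}\Big)\le e^{-K\Lambda^3}.$$

The function $T$ is nonincreasing and vanishes for $\theta\ge\theta_0$. Outside the failure event, it follows that $T(\theta)\le(1+\epsilon)^2B/\theta$ for all $\theta>0$. Lemma 4.1(ii) then gives

$$\|w\|_{\mathcal Q}^2\le(1+\epsilon)^2(1-6\epsilon)\|x\|^2\le(1-2\epsilon)^2\|x\|^2.\tag{A.3}$$

*Step 6: all teachers at once.* For $K$ in the stated range, there are at most $(2men/K)^K\le e^{2K\Lambda^2}$ unit-scale teachers with $K$ nonzero entries. Since

$$\sum_{K\ge1}3e^{2K\Lambda^2-K\Lambda^3}<1,$$

some choice of groups satisfies (A.1)–(A.3) for all of them. Fix such a choice.

For each teacher, $\|z\|^2\le\|z\|_\infty\|z\|_1\le12q_m^2K\Lambda^{-7}$. Lemma 3.1 provides $u\in U$ with

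$$\|z-u\|_\infty\le C_0\Lambda\sqrt{\frac{1+2\ln\Lambda}n}\,\|z\|\le\frac1\Lambda\sqrt{\frac Kn}.$$

In particular, $\|z-u\|_{\mathcal Q}\le\|z-u\|\le\epsilon\|x\|$. The vector $y-u\in V$ equals $x+w'$, where $w'=w+z-u$ satisfies

$$\|w'\|_\infty\le\Lambda^{-4}+\Lambda^{-1},\qquad\|w'\|_{\mathcal Q}\le(1-\epsilon)\|x\|.$$

By Lemma 4.2, $x$ is strictly reachable from $V$. ∎

**Proof of Lemma 4.5.** The proof of Proposition 2.1 shows that $\|Y\|_{\mathcal Q}=\sup\langle X,Y\rangle/\|X\|_{L^2}$, where $X$ ranges over nonzero measurable functions with values in $\{\pm q_1,\dots,\pm q_m\}$. So $\|\cdot\|_{\mathcal Q}$ is a norm on $L^2(0,1)$, bounded by the $L^2$ norm.

Let $\overline{\mathcal M}(Z)$ be the infimum in (4.1) with $Z$ in place of $G$. Its square root is an infimum of 1-Lipschitz functions of $Z\in L^2$, so it is 1-Lipschitz.

Identify vectors in $\mathbb R^n$ with step functions on $n$ equal intervals. This divides both squared norms by $n$. Let $G_n$ be the step function of the sorted entries of $g$. By Jensen's inequality, averaging $Y$ over the intervals increases neither $\|G_n-Y\|_{L^2}$ nor $\|Y\|_{\mathcal Q}$. Hence $\mathcal M(g)/n=\overline{\mathcal M}(G_n)$.

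Take the entries of $g$ from one infinite i.i.d. sequence. Almost surely, $G_n\to G$ pointwise by the Glivenko–Cantelli theorem, and $\|G_n\|_{L^2}\to1$ by the law of large numbers. So $G_n\to G$ in $L^2$, and $\mathcal M(g)/n\to\delta_{\mathcal Q}$. The bound $\mathcal M(g)\le\|g\|^2$ gives uniform integrability, so the means converge too.

For every $Y$ we have $\sqrt\rho\le\|G-Y\|_{L^2}+\|Y\|_{\mathcal Q}$, which gives $\delta_{\mathcal Q}\ge\rho/2$. The choice $Y=G/(1+\rho)$ gives $\delta_{\mathcal Q}\le\rho/(1+\rho)$. Testing with $X=\mathrm{sign}(G)1_{\{|G|>0.6\}}$ yields

$$\rho\ge\frac{(2/\pi)e^{-0.36}}{\mathbb P(|g_1|>0.6)}>0.809 .$$

Also $\rho<1$, because a variable with bounded density cannot be approximated arbitrarily well in $L^2$ by variables taking $2m-1$ values. Finally, every set of levels contains $\{0,\pm1\}$, so the ternary norm is the smallest. ∎

**Proof of Theorem 4.6.** Put $\Lambda=\ln(n/K)$.

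(i) We may assume that $p>0$ and that $x^*$ has unit scale. Let $P$ be the orthogonal projector onto $V$, and put $\delta=\dim V/n$ and $R=\|x^*\|\ge\sqrt K$.

Suppose a signed permutation $x$ of $x^*$ is a projection of $y\in V$. Then $\|y\|_{\mathcal Q}=R$. Split $y=y'+y''$, where $y'$ keeps the entries of magnitude at most 1. Lemma 4.1(i) with $\theta=\sqrt{K/n}$ gives

$$\|y'\|\le MR,\qquad M:=1+\sqrt{\frac{\Lambda+2\ln(2q_m)}{4\kappa}} .$$

Since $\mathcal Q$ contains all ternary vectors, the $i$-th largest magnitude in $y$ is at most $R/\sqrt i$. So $y''$ has at most $R^2$ nonzero entries, and

$$\|y''\|_{4/3}^{4/3}\le R^{4/3}\sum_{i\le R^2}i^{-2/3}\le3R^2 .$$

By (2.1) and Hölder's inequality,

$$R^2=\langle y,Px\rangle\le MR\,\|Px\|+(3R^2)^{3/4}\|Px\|_4 .\tag{A.4}$$

Now let $x$ be a uniformly random signed permutation of $x^*$. Then $\mathbb E\|Px\|^2=\delta R^2$. Given the magnitudes of its entries, the signs are independent. Also $\sum_jP_{ij}^2x_j^2\le q_m^2P_{ii}\le q_m^2$. Therefore

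$$\mathbb E\|Px\|_4^4\le3\sum_i\mathbb E\Big(\sum_jP_{ij}^2x_j^2\Big)^2\le3q_m^2\,\delta R^2 .$$

Integrate (A.4) over the event that $x$ is reachable, which has probability $p$. Hölder's inequality gives

$$p\le M\sqrt{p\delta}+3\sqrt{q_m}\,p^{3/4}\delta^{1/4}.$$

With $\zeta=\delta/p$, this reads $1\le M\zeta^{1/2}+3\sqrt{q_m}\,\zeta^{1/4}$. If $\zeta\ge4\kappa/\Lambda$, we are done. Otherwise the last term is $O(\Lambda^{-1/4})$, and

$$\zeta\ge\frac{1-O(\Lambda^{-1/4})}{M^2}=\frac{4\kappa-O(\Lambda^{-1/4})}{\Lambda}.$$

This proves (i) when $c$ is small.

(ii) Apply Lemma 4.3, with $\varepsilon/2$, to each of the parameters $\Lambda,\Lambda^2,\Lambda^4,\dots$ that does not exceed $\ln n$. Let $V$ be the sum of the resulting subspaces. Every teacher in $\mathcal Q_K$ has $\Lambda\le\ln(n/\|x^*\|_0)\le\ln n$. It is therefore strictly reachable from one of these subspaces, and hence from $V$. For large $\Lambda$,

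$$\dim V\le\Big(4\kappa+\frac\varepsilon2\Big)\Big(\frac n\Lambda+\frac{2n}{\Lambda^2}\Big)\le(4\kappa+\varepsilon)\frac n\Lambda .\qquad∎$$

**Proof of Theorem 4.7.** Let $w=w(g)$ be the unique minimizer in the definition of $\mathcal M(g)$, and put $\tau=\|w\|_{\mathcal Q}$. Then $w$ is odd in $g$ and $\tau$ is even. Optimality says that $g-w$ is a subgradient of $\frac12\|\cdot\|_{\mathcal Q}^2$ at $w$. Thus

$$\langle g-w,y\rangle\le\tau\|y\|_{\mathcal Q}\ \ \text{for all }y,\qquad\langle g-w,w\rangle=\tau^2 .$$

It follows that $\|g\|^2=\mathcal M(g)+\|w\|^2+\tau^2$, and in particular $\tau\le\|g\|$. We also use that $\mathcal Q_{c_1n}$ contains at most $(2me/c_1)^{c_1n}$ unit vectors. The exponential rate of this bound tends to zero with $c_1$.

(i) Define $\beta$ by $3\beta=\sqrt{1-\delta_{\mathcal Q}+\varepsilon}-\sqrt{1-\delta_{\mathcal Q}}$. For a unit vector $u\in\mathcal Q$, let

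$$T_u=\{y:\ \|y\|=1,\ \|y\|_{\mathcal Q}\le\langle u,y\rangle+\beta\}.$$

For $y\in T_u$,

$$\langle g,y\rangle\le\langle w,y\rangle+\tau\|y\|_{\mathcal Q}\le\|w+\tau u\|+\beta\|g\| .$$

By parity, $\mathbb E\|w+\tau u\|^2=\mathbb E(\|w\|^2+\tau^2)=n-\mathbb E\mathcal M(g)$. So Lemma 4.5 gives, uniformly in $u$,

$$\omega(T_u)\le\big(\sqrt{1-\delta_{\mathcal Q}}+\beta+o(1)\big)\sqrt n .$$

The subspace $V$ is uniformly random and has codimension at least $(1-\delta_{\mathcal Q}+\varepsilon)n$. By Lemma 4.4, it meets $T_u$ with probability at most $e^{-\beta^2n/2}$ for large $n$.

Suppose $V$ misses $T_u$, and let $x\ne\mathbf 0$ be a projection of $y\in V$. Then

$$\Big\langle\frac x{\|x\|}-u,\ y\Big\rangle=\|y\|_{\mathcal Q}-\langle u,y\rangle>\beta\|y\|,\qquad\text{so}\qquad\Big\|\frac x{\|x\|}-u\Big\|>\beta.\tag{A.5}$$

First take $u=x^*/\|x^*\|$. The last norm in (A.5) is at most $2\|x-x^*\|/\|x^*\|$. Hence every reachable $x$, including $x=\mathbf 0$, has $\|x-x^*\|\ge\frac\beta2\|x^*\|$.

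Next take a union bound over all unit vectors $u\in\mathcal Q_{c_1n}$, with $c_1$ small. By (A.5), except with probability $e^{-\beta^2n/4}$, every nonzero reachable $x$ has more than $c_1n$ nonzero entries. Their magnitudes differ by a factor of at most $q_m$. With $S$ the support of $x^*$, this gives

$$\frac{\langle x,x^*\rangle^2}{\|x\|^2}\le\frac{\sum_{i\in S}x_i^2}{\|x\|^2}\,\|x^*\|^2\le\frac{q_m^2\|x^*\|_0}{c_1n}\,\|x^*\|^2 .$$

Since $\|x-x^*\|^2\ge\|x^*\|^2-\langle x,x^*\rangle^2/\|x\|^2$, part (i) follows with $C=q_m^2/c_1$ and a small enough $c$.

(ii) We may assume $N<n$. Define $\beta$ by $7\beta=\sqrt{\delta_{\mathcal Q}+\varepsilon}-\sqrt{\delta_{\mathcal Q}}$. Take $\eta$ from Lemma 4.2 with parameter $\beta$. For a unit-scale teacher $x^*\in\mathcal Q_{c_1n}$, put $u=x^*/\|x^*\|$ and

$$W=\{x^*+w':\ \|w'\|_\infty\le\eta,\ \|w'\|_{\mathcal Q}\le(1-\beta)\|x^*\|\}.$$

It suffices to show that $V$ meets this compact convex set. If it does not, separation shows that $V^\perp$ meets

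$$T=\{z:\ \|z\|=1,\ \langle z,y\rangle\le0\text{ for all }y\in W\}.$$

Choose $M$ with $\mathbb E(|g_1|-M)_+^2\le\beta^2$, and let a bar denote clipping to $[-M,M]$. Put $\tau'=(\tau+\beta\sqrt n)/(1-\beta)$. The vector $w'=\|x^*\|\bar w/\tau'$ satisfies

$$\|w'\|_{\mathcal Q}\le(1-\beta)\|x^*\|,\qquad\|w'\|_\infty\le q_mM\sqrt{c_1}/\beta\le\eta$$

when $c_1$ is small. So $\tau'u+\bar w$ is a positive multiple of a point of $W$. For $z\in T$ this gives $\langle g,z\rangle\le\|g-\bar w-\tau'u\|$. By parity,

$$\omega(T)\le\big(\mathbb E\|g-\bar w\|^2+\mathbb E\tau'^2\big)^{1/2}.$$

Clipping is nonexpansive, so $\|g-\bar w\|\le\|g-\bar g\|+\|g-w\|$. Also $0\le\tau'-\tau\le2\beta(\|g\|+\sqrt n)$. Minkowski's inequality yields

$$\omega(T)\le\sqrt{\mathbb E\mathcal M(g)}+5\beta\sqrt n=\big(\sqrt{\delta_{\mathcal Q}}+5\beta+o(1)\big)\sqrt n .$$

The subspace $V^\perp$ has codimension $N\ge(\delta_{\mathcal Q}+\varepsilon)n$. By Lemma 4.4, it meets $T$ with probability at most $e^{-\beta^2n/2}$ for large $n$. A union bound over the directions in $\mathcal Q_{c_1n}$, with $c_1$ small, completes the proof. ∎

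**Proof of Theorem 4.8.** Almost surely $A$ has rank $N$. Since $N\ge2$, it is also almost surely injective on the span of $x^*$ and any one line of $\mathcal Q$. Hence

$$Ax\ne\mathbf 0\ \text{ for }x\in\mathcal Q\setminus\{\mathbf 0\},\qquad A(x-x^*)\ne\mathbf 0\ \text{ for }x\in\mathcal Q\setminus\{x^*\}.\tag{A.6}$$

In particular, $x^*$ is the only zero of $f$ in $\mathcal Q$.

*Step 1: the float weights converge.* The function $\Phi$ in (2.5) is convex and coercive. Let $\hat v$ be a minimizer. From (2.4) and $\|x^k\|\le\|A^\top v^k\|$, we obtain in Phase II

$$\|v^{k+1}-\hat v\|^2\le(1+C'\gamma_k^2)\|v^k-\hat v\|^2-\frac{2\gamma_k}N\big(\Phi(v^k)-\min\Phi\big)+C'\gamma_k^2,$$

with $C'$ independent of $k$. Since $\sum\gamma_k^2<\infty$, the distance $\|v^k-\hat v\|$ converges and $\sum\gamma_k(\Phi(v^k)-\min\Phi)<\infty$. Since $\sum\gamma_k=\infty$, a subsequence of $v^k$ tends to a minimizer. Taking that minimizer as $\hat v$ shows that the whole sequence converges. Let $y^\infty=\lim y^k$.

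*Step 2: the limit points.* Optimality along the ray through $y^\infty$ gives $\langle x^*,y^\infty\rangle=\|y^\infty\|_{\mathcal Q}^2$. Therefore

$$\|y^\infty\|_{\mathcal Q}^2=R^2:=\max_{y\in V}\ 2\langle x^*,y\rangle-\|y\|_{\mathcal Q}^2 .$$

The number $R$ depends only on $V$ and $x^*$, and it is positive because $Ax^*\ne\mathbf 0$. By (2.1), $\|x^k\|\to R$. So all limit points of the bounded sequence $x^k$ lie in the finite set $E(V)=\{x\in\mathcal Q:\|x\|=R\}$. On the event of Theorem 4.7(i), Proposition 2.3 shows that they lie in $E(V)\setminus\{x^*\}$.

*Step 3: no limit point is critical.* Call $A$ *good* if

$$\langle A(x-x^*),Ax\rangle\ne0\qquad\text{for all }x\in E(V)\setminus\{x^*\}.$$

Fix $A$ of rank $N$ satisfying (A.6). For an invertible $N\times N$ matrix $M$, the matrix $MA$ has the same row space $V$. For each $x\in E(V)\setminus\{x^*\}$, the polynomial $M\mapsto\langle MA(x-x^*),MAx\rangle$ is not identically zero, by (A.6). So $MA$ is good for almost every $M$.

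By Fubini's theorem, there is a fixed invertible $M$ for which $MA$ is good almost surely. The laws of $A$ and $MA$ have the same null sets, so $A$ is good almost surely.

Near a nonzero $x\in\mathcal Q$, the set $\mathcal Q$ coincides with a line. Hence

$$\mathrm{dist}(\mathbf 0,\partial h(x))=\frac{|\langle\nabla f(x),x\rangle|}{\|x\|}=\frac{|\langle A(x-x^*),Ax\rangle|}{N\|x\|}.$$

This expression is continuous on $\mathcal Q\setminus\{\mathbf 0\}$ and positive at each of the finitely many limit points. Thus $\liminf_k\mathrm{dist}(\mathbf 0,\partial h(x^k))>0$.

*Step 4: the iterates keep jumping.* Suppose $\|x^{k+1}-x^k\|\to0$. Since there are finitely many limit points, $x^k$ converges to one of them, say $x^\infty\ne x^*$. By (A.6), $A(x^\infty-x^*)\ne\mathbf 0$. Then (2.4) and $\sum\gamma_k=\infty$ contradict the convergence of $v^k$. So $\limsup_k\|x^{k+1}-x^k\|>0$.

Finally, $\|y^k-x^k\|$ and $\|y^k-x^{k+1}\|$ both tend to $\mathrm{dist}(y^\infty,\mathcal Q)$. By (1.4), $\alpha_k\|x^{k+1}-x^k\|^2\to0$, and therefore $\liminf_k\alpha_k=0$. ∎
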